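# The Approximability of Metacluster-based Projective Clustering Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract** The metacluster-based formulation of Projective Clustering Ensembles (PCE) asks for K projective clusters that summarize an ensemble under the Tanimoto distance. Gullo, Domeniconi and Tagarelli, who introduced it, stated that it is NP-hard. We determine how well it can be approximated. In general, it is NP-hard to approximate within a factor exponential in the input length, even with one ensemble member and two features. If every member has exactly K clusters, the best polynomial-time ratio is (1+o(1))K unless P = NP: ratio K+16 is achievable, while ratio K−K^ε is NP-hard for every fixed ε∈(0,1). If, in addition, the clusters of each member are at distance at least σ from one another, the best ratio is Θ(min{K,1/σ}). For ordinary partitions into K clusters there is a 6-approximation and, unless P = NP, no approximation scheme. Our proofs are independent of the original reduction, in which we identify a gap.

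**Keywords** Clustering ensembles · Projective clustering · Tanimoto distance · Hardness of approximation · Approximation algorithms

## 1 Introduction

A projective clustering groups data objects and attaches to each group a weighting of the features. A clustering ensemble is a collection of clusterings from which a single consensus is to be extracted. *Projective clustering ensembles* (PCE) bring the two notions together (Gullo et al. 2009). In the metacluster-based formulation of Gullo et al. (2015), called CB-PCE ENHANCED, consensus clusters are linked to ensemble clusters, and each link costs the Tanimoto distance between its ends. Theorem 1 of that paper states that this problem is NP-hard. To our knowledge, neither an approximation guarantee nor an inapproximability factor has been established for it since.

More is known about other consensus objectives. Under the pair-disagreement distance, the best input clustering is a 2-approximation (Gionis et al. 2007), and the problem is APX-hard for three inputs (Bonizzoni et al. 2008). The Jaccard median of a family of sets is NP-hard but has a polynomial-time approximation scheme (Chierichetti et al. 2010). Prototypes of point sets under one-to-one matchings were studied by Ding and Liu (2018), and Wasserstein barycenters are NP-hard to compute (Altschuler and Boix-Adserà 2022). All these problems admit constant-factor approximations. CB-PCE ENHANCED behaves differently, because it combines many-to-many links with the requirement that the memberships of each object sum to one.

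**Contributions** Let K be the number of consensus clusters and N the input length. An instance is *balanced* if every ensemble member has K clusters. It is *σ-separated* if any two clusters of the same member are at Tanimoto distance at least σ, and *crisp* if all input memberships are 0 or 1. Table 1 lists our bounds, where γ>0 is an absolute constant. The main result is the second row, whose two bounds agree asymptotically, including the leading constant. We also prove NP-hardness for K=2 and a single object.

**Table 1** Approximability of CB-PCE ENHANCED

| Instances | NP-hard ratio | Achievable ratio (Theorem 6) |
|---|---|---|
| unrestricted | $2^{\gamma N}$ (Theorem 1) | – |
| balanced | $K-K^{\varepsilon}$ (Theorem 2) | $K+16$ |
| balanced, σ-separated | $\gamma\min\{K,1/\sigma\}$ (Theorem 3) | $\min\{K+16,\,4+2/\sigma\}$ |
| balanced, crisp | $1+\gamma$ (Theorem 4) | $6$ |

**Organization of the paper** Section 2 recalls the problem and examines the earlier hardness argument. Section 3 presents the lower bounds, Sect. 4 the upper bounds, and Sect. 5 the questions left open. All proofs are in the Appendix.

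## 2 Early results on metacluster-based PCE

### 2.1 The CB-PCE ENHANCED problem

Let $\mathcal D$ be a set of objects and $\mathcal F$ a set of features. A *projective cluster* $C=\langle\Gamma_C,\Delta_C\rangle$ consists of a membership vector $\Gamma_C\in[0,1]^{\mathcal D}$ and a probability vector $\Delta_C$ on $\mathcal F$. Its *projective matrix* is $X_C=\Gamma_C^{T}\Delta_C$, so $\Gamma_C$ is the vector of row sums of $X_C$. A *projective clustering* is a collection $\mathcal C$ of projective clusters with
$$\sum_{C\in\mathcal C}\Gamma_C=\mathbf 1. \tag{1}$$
An *ensemble* $\mathcal E$ is a set of projective clusterings, called its *members*. Input clusters have rational entries and nonzero membership vectors. We write $e_f$ for the unit vector of feature $f$.

With the Frobenius inner product and norm, the Tanimoto similarity and distance are
$$J(X,Y)=\frac{\langle X,Y\rangle}{\|X\|^2+\|Y\|^2-\langle X,Y\rangle},\qquad T(X,Y)=1-J(X,Y)=\frac{\|X-Y\|^2}{\|X-Y\|^2+\langle X,Y\rangle},$$
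where $J(0,0)=1$. We apply them to clusters through their matrices. Nonzero clusters with disjoint feature supports, or disjoint object supports, are at distance 1. In particular, crisp instances are 1-separated. If $\Gamma_C=\Gamma_{C'}\ne0$, then $T(C,C')=T(\Delta_C,\Delta_{C'})$.

A *cover* of two clusterings $\mathcal C,\mathcal P$ is a set of links $(C,Y)\in\mathcal C\times\mathcal P$ that touches every cluster on both sides. Let $d(\mathcal C,\mathcal P)$ be the minimum total $T$-cost of a cover. This is the link distance of Eiter and Mannila (1997) with ground cost $T$. It is computable in polynomial time by bipartite matching. Constraints (20)–(21) of Gullo et al. (2015) require a cover between the consensus and each member, so their problem reads as follows.

**Problem 1** (CB-PCE ENHANCED) Given $\mathcal E$ and $K$, find a projective clustering $\mathcal C$ with $K$ clusters that minimizes
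$$\mathrm{cost}(\mathcal C)=\sum_{\mathcal P\in\mathcal E}d(\mathcal C,\mathcal P).$$

We denote the optimum by OPT and allow the output to repeat a cluster. Forbidding repetitions does not change the infimum when $|\mathcal F|\ge2$, since the cost is continuous and the feature vectors can be perturbed. Hence our results hold under either convention. The instances produced by our reductions repeat neither a member nor a cluster within a member.

We need three properties of $T$. The first is due to Tripp et al. (2023).

**Proposition 1** *For nonnegative matrices $X,Y$:*

(a) *$T(X,Y)=\|\Phi(X)-\Phi(Y)\|^2$ for a map $\Phi$ into a Hilbert space. Hence $\sqrt T$ is a metric.*

(b) *If $Y\neq0$ and $T(X,Y)<1/3$, then $\|X-Y\|^2\le3\,T(X,Y)\|Y\|^2$.*

(c) *If $X,Y\ne0$ have cosine $c$, then $J(X,Y)\le c/(2-c)\le c$.*

### 2.2 The early hardness argument

Gullo et al. (2015, Lemma 1) reduce the Jaccard median problem to the case $K=|\mathcal D|=1$ by normalizing each binary input vector.

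**Weaknesses of the early argument** The argument gives no inapproximability factor. Its no-direction also has a gap: the consensus ranges over all probability vectors, while the argument accounts only for normalized binary ones.

*Example 1* The vectors $(1,1,0)$ and $(1,0,1)$ are at Jaccard distance $2/3$. By the triangle inequality, every binary median costs at least $2/3$. After normalization, both vectors are at Tanimoto distance $1/4$ from $(\frac12,\frac14,\frac14)$. At threshold $1/2$, a no-instance is therefore mapped to a yes-instance.

We do not use that lemma. Each of Theorems 1–5 below implies that CB-PCE ENHANCED is NP-hard.

## 3 Hardness of approximating CB-PCE ENHANCED

Let $U$ be a set of $3n$ elements and $\mathcal S$ a family of $s$ three-element subsets of $U$. Let $d_o$ be the number of triples containing $o\in U$. We rely on the gap theorem for bounded three-dimensional matching.

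**Proposition 2** (Petrank 1994) *There are constants $B\in\mathbb N$ and $\zeta\in(0,1)$ such that, for families with all $d_o\le B$, it is NP-hard to distinguish the following cases:*

- *yes: $\mathcal S$ contains $n$ disjoint triples (an exact cover);*
- *no: every family of disjoint triples in $\mathcal S$ has size at most $(1-\zeta)n$.*

We may assume that all $d_o\ge1$, so that $n\le s\le Bn$. By taking disjoint copies, we may also assume that $n$ exceeds any given constant.

### 3.1 Unrestricted instances

Our first construction uses (1) as a packing constraint. For an integer $t\ge4$, put
$$\mathcal D=U,\qquad h_o=\frac1{t(d_o+1)+2},\qquad K=s+n+2. \tag{2}$$
The *triple cluster* $A_S$ has membership $th_o$ at each $o\in S$ and zero elsewhere. Its feature vector is a unit vector $e_{f(S)}$, to be specified. A *filler* is any cluster with membership vector $h$.

The $s$ triple clusters together with $t+2$ fillers satisfy (1). In a yes-instance, so does the *cover solution*, which has $K$ clusters: all triple clusters, a second copy of those in an exact cover, and two fillers.

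Call two clusters *close* if their distance is at most $\beta=1/(9(B+2)^4)$. In a no-instance, no clustering resembles a cover solution.

**Lemma 1** *Consider a no-instance and a projective clustering $\mathcal C$ with $K$ clusters. Let $y$ count the clusters of $\mathcal C$ that are close to no triple cluster. Let $z$ count the triple clusters that are close to no cluster of $\mathcal C$. Then $y+3(B+1)z\ge\zeta n$.*

**Theorem 1** *There is $\gamma>0$ such that, on instances of length $N$ with $|\mathcal E|=1$ and $|\mathcal F|=2$, it is NP-hard to distinguish $\mathrm{OPT}\le2^{-\gamma N}$ from $\mathrm{OPT}\ge\gamma K>1$. In particular, CB-PCE ENHANCED is NP-hard to approximate within $2^{\gamma N}$.*

### 3.2 Balanced instances

In a balanced instance every member is a feasible consensus, which suggests a constant ratio. However, $d$ is far from satisfying the triangle inequality. Our reduction builds members $\mathcal P,\mathcal Q$ with $d(\mathcal P,\mathcal Q)\approx K$. An exact cover yields a clustering at distance about 0 from $\mathcal P$ and about 1 from $\mathcal Q$. If there is no exact cover, every clustering very near $\mathcal P$ is at distance about $K$ from $\mathcal Q$.

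**Theorem 2** *For every fixed $\varepsilon\in(0,1)$, CB-PCE ENHANCED is NP-hard to approximate within $K-K^{\varepsilon}$ on balanced instances. This holds even if all input numerators and denominators are polynomially bounded.*

### 3.3 Restricted balanced instances

The members used for Theorem 2 contain nearly identical clusters. The next result quantifies the hardness that remains when this is excluded.

**Theorem 3** *There is $\gamma>0$ with the following property. Let $\sigma=\sigma(K)\in(0,\frac12]$ be rational and computable in time polynomial in $K$. Then CB-PCE ENHANCED is NP-hard to approximate within $\gamma\min\{K,1/\sigma\}$ on balanced $\sigma$-separated instances with two members.*

A constant gap survives even for ordinary partitions. The consensus may still be soft, so the proof has to bound what a cluster can gain by blending several input clusters.

**Theorem 4** *There is $\gamma>0$ such that CB-PCE ENHANCED is NP-hard to approximate within $1+\gamma$ on balanced crisp instances, even with $|\mathcal E|$ and $|\mathcal F|$ bounded by constants.*

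Finally, exact optimization is hard with very few clusters and objects.

**Theorem 5** *CB-PCE ENHANCED is NP-hard on balanced instances with $K=2$ and $|\mathcal D|=1$. Unless P = NP, it has no fully polynomial approximation scheme on them.*

## 4 Approximating CB-PCE ENHANCED

### 4.1 The BEST-MEMBER algorithm

The lower bounds of Theorems 2 and 3 are met by the classical rule of returning the best input (see, e.g., Gionis et al. 2007). Our contribution is its analysis for the present objective.

**Algorithm 1** BEST-MEMBER

*Input:* a balanced instance $(\mathcal E,K)$. *Output:* a projective consensus clustering.

1. Compute $d(\mathcal P,\mathcal P')$ for all $\mathcal P,\mathcal P'\in\mathcal E$.
2. Return a member $\mathcal P$ minimizing $\sum_{\mathcal P'\in\mathcal E}d(\mathcal P,\mathcal P')$.

The usual analysis considers a uniformly random member. To obtain the leading constant 1, we instead draw the member from a subset that depends on where the optimal solution concentrates its links.

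**Theorem 6** *On balanced instances, BEST-MEMBER has cost at most $(K+16)\,\mathrm{OPT}$. If the instance is also $\sigma$-separated, its cost is at most $(4+2/\sigma)\,\mathrm{OPT}$.*

Thus, unless P = NP, the best polynomial-time ratio on balanced instances is $(1+o(1))K$. On balanced $\sigma$-separated instances it is $\Theta(\min\{K,1/\sigma\})$.

### 4.2 Computational analysis

One Tanimoto distance takes $O(|\mathcal D|+|\mathcal F|)$ arithmetic operations (Gullo et al. 2015, Proposition 4), and one minimum cover takes $O(K^3)$. Algorithm 1 therefore takes $O(K^2|\mathcal E|^2(K+|\mathcal D|+|\mathcal F|))$ operations. Any heuristic, including E-CB-PCE of Gullo et al. (2015), acquires the guarantees of Theorem 6 if one returns the better of its output and that of Algorithm 1.

## 5 Conclusion

We have strengthened the NP-hardness of CB-PCE ENHANCED to exponential inapproximability, and have determined the asymptotic approximation threshold for balanced instances. Three questions remain open. For balanced crisp instances the best constant lies between $1+\gamma$ and 6. We do not know whether there is an approximation scheme for each fixed $K$. In view of Example 1, the complexity of the case $K=1$ also remains to be settled.

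## Appendix: Proofs

Symbols introduced within a proof are local to it.

### A.1 Proofs of Sect. 2

**Proposition 1** (properties of $T$)

*Proof* (a) Tripp et al. (2023, Theorem 4.1) prove that $J$ is a positive definite kernel on real vectors. Since $J(X,X)=1$, its feature map divided by $\sqrt2$ is the required $\Phi$.

(b) Let $z=\|X-Y\|/\|Y\|$. Then $\langle X,Y\rangle\le(1+z)\|Y\|^2$, so $T\ge z^2/(z^2+z+1)$. As $T<1/3$, this forces $z<1$, and hence $T\ge z^2/3$.

(c) Apply $\|X\|^2+\|Y\|^2\ge2\|X\|\|Y\|$ in the denominator of $J$. □

### A.2 Proofs of Sect. 3

We repeatedly use the following estimate. For a probability vector $\pi$ and $0\le x\le\frac12$,
$$T\big(e_f,(1-x)e_f+x\pi\big)\le\frac{2x^2}{1-x}\le4x^2. \tag{3}$$

**Lemma 1** (no clustering resembles a cover solution)

*Proof* We have $1/(d_o+\frac32)\le th_o\le\frac12$, so $\|X_{A_S}\|\le\sqrt3/2$. Suppose that $C$ is close to $A_S$. By Proposition 1(b), corresponding entries of their matrices differ by at most $\delta=\frac32\sqrt\beta=1/(2(B+2)^2)$. For $o\in S$ this gives
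$$\Gamma_{C,o}\ge X_C(o,f(S))\ge\frac1{d_o+3/2}-\delta>\frac1{d_o+2}. \tag{4}$$
In rows outside $S$, all entries of $X_C$ are at most $\delta<1/(B+2)$. Hence $C$ is close to only one triple cluster.

Let $\mu_S$ count the clusters of $\mathcal C$ close to $A_S$. By (1) and (4),
$$\sum_{S\ni o}\mu_S\le d_o+1\qquad(o\in U).$$
Let $U_0$ be the union of the $z$ triples with $\mu_S=0$. The triples meeting $U_0$ have total multiplicity at most $3z(B+1)$. For $o\notin U_0$, the numbers $\mu_S-1$ with $S\ni o$ are nonnegative and sum to at most 1. So the triples avoiding $U_0$ have $\mu_S\le2$, and those among them with $\mu_S=2$ are pairwise disjoint. Consequently
$$K-y=\sum_S\mu_S\le3z(B+1)+s+(1-\zeta)n.$$
The claim follows from $K=s+n+2$. □

**Theorem 1** (unrestricted instances)

*Proof* Use (2) with $t=4$, $\mathcal F=\{1,2\}$ and $f(S)=1$ for all $S$. Let $\eta=2^{-n^2}$. The only member consists of the triple clusters and six fillers, with feature vectors $(j\eta,1-j\eta)$ for $0\le j\le5$. The input length is $N=O(n^2)$.

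In a yes-instance, take the cover solution with fillers $j=0,1$. Link identical clusters, and link the other four input fillers to filler 0. By (3), the cost is at most $216\eta^2\le2^{-n^2}$.

In a no-instance, let $\mathcal C$ be feasible. If $C\in\mathcal C$ is close to a filler $Y$, then
$$\|\Gamma_C-h\|\le\sqrt2\,\|X_C-X_Y\|\le\sqrt{6\beta}\,\|h\|\le\|h\|/2.$$
Since $h_o\ge1/(4B+6)$, it follows that
$$\langle\Gamma_C,h\rangle\ge\frac{\|h\|^2}2\ge\frac{\langle\mathbf 1,h\rangle}{8B+12}.$$
By (1), at most $8B+12$ clusters of $\mathcal C$ are close to a filler. A cluster that is close to nothing on the other side needs a link of cost more than $\beta$. Lemma 1 therefore gives
$$\mathrm{cost}(\mathcal C)\ge\beta\max\{z,\;y-8B-12\}\ge\beta\,\frac{\zeta n-8B-12}{3B+4}.$$
As $K=\Theta(n)$ and $N=O(n^2)$, the theorem holds for small $\gamma$ and large $n$. □

**Theorem 2** (balanced instances)

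*Proof* Given $(U,\mathcal S)$, set $K=(6s+5)^{\lceil1/\varepsilon\rceil}$ and $L=K-3s-5$. Then $L\ge K-K^\varepsilon$, so it suffices to obtain a gap larger than $L$.

*An integer system.* Introduce the *types* $a,b,u,v$, and two types $S,\bar S$ for each triple. Consider the equations
$$\begin{gathered}
\mu_S+\mu_{\bar S}=3\quad(S\in\mathcal S),\qquad \mu_a+\sum_{S\ni o}\mu_S=d_o+2\quad(o\in U),\\
\mu_a+\mu_b=3,\qquad \mu_u+L\mu_b=2L+1,\qquad \mu_v+L\mu_a=2L+1.
\end{gathered} \tag{5}$$
Their solutions in positive integers are of two kinds.

- If $\mu_a=2$, then $\mu_b=1$, all $\mu_S=1$, all $\mu_{\bar S}=2$, $\mu_u=L+1$ and $\mu_v=1$. This *trivial solution* always exists.
- If $\mu_a=1$, then $\mu_b=2$, $\mu_u=1$, $\mu_v=L+1$, and the triples with $\mu_S=2$ form an exact cover. Every exact cover gives such a solution.

In both cases the variables sum to $3s+L+5=K$.

*The instance.* The objects are the equations of (5). The features are the types and one more feature $*$. Thus $|\mathcal D|,|\mathcal F|\le K$, and every right-hand side in (5) is at most $2K$.

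For a type $j$, let the entry of $g_j\in[0,1]^{\mathcal D}$ at an equation be the coefficient of $\mu_j$ divided by the right-hand side. Then (5) is equivalent to $\sum_j\mu_jg_j=\mathbf 1$. The clusters $Y_j=\langle g_j,e_j\rangle$ are pairwise at distance 1.

Let $\mathcal P$ contain the $Y_j$ with the multiplicities of the trivial solution. To define $\mathcal Q$, start from the multiplicities
$$\mu_a=1,\quad\mu_b=2,\quad\mu_S=1,\quad\mu_{\bar S}=2,\quad\mu_u=0,\quad\mu_v=L+1.$$
They sum to $K-1$, and $g_*=\mathbf 1-\sum_j\mu_jg_j$ is nonnegative and nonzero. Complete $\mathcal Q$ with the cluster $\langle g_*,e_*\rangle$. The ensemble consists of $\mathcal Q$ and $M=16K^7$ copies of $\mathcal P$. It is balanced, and we remove its repetitions at the end.

*Yes-instances.* Let $\mathcal C$ contain the $Y_j$ with the multiplicities of a nontrivial solution. It has the same types as $\mathcal P$, so $d(\mathcal C,\mathcal P)=0$. Against $\mathcal Q$, link its single copy of $Y_u$ to $\langle g_*,e_*\rangle$, and cover all other clusters at zero cost. Hence $\mathrm{OPT}\le1$.

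*No-instances.* We show that every feasible $\mathcal C$ costs at least $L+\frac12$. We may assume $\mathrm{cost}(\mathcal C)\le K$. Then $d(\mathcal C,\mathcal P)\le\theta:=1/(16K^6)$.

Every $C\in\mathcal C$ is thus within distance $\theta$ of some $Y_j$. This $j$ is unique because $\sqrt T$ is a metric, and we call it the type of $C$. Let $\mu_j$ count the clusters of type $j$. Each $Y_j$ has a link of cost at most $\theta$, so all $\mu_j\ge1$.

If $C$ has type $j$, then Cauchy–Schwarz and Proposition 1(b) give
$$\|\Gamma_C-g_j\|_\infty\le\sqrt K\,\|X_C-X_{Y_j}\|\le K\sqrt{3\theta}.$$
Summing over $\mathcal C$ and using (1),
$$\Big\|\mathbf 1-\sum_j\mu_jg_j\Big\|_\infty\le K^2\sqrt{3\theta}<\frac1{2K}.$$
Each entry on the left is a fraction with denominator at most $2K$, so it vanishes. Hence $\mu$ solves (5), and it must be the trivial solution.

It follows that $L+1$ clusters of $\mathcal C$ have type $u$. Since $Y_u$ is at distance 1 from every cluster of $\mathcal Q$, each of them is at distance at least $(1-\sqrt\theta)^2\ge1-1/(2K^3)$ from every cluster of $\mathcal Q$. Thus $d(\mathcal C,\mathcal Q)\ge L+\frac12$.

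*Removing repetitions.* Number the $H=(M+1)K$ input clusters from 1 to $H$. Let $\eta=1/(32KH^2)$, and let $\pi$ be uniform on $\mathcal F$. Replace the feature vector $\Delta$ of cluster $k$ by $(1-k\eta)\Delta+k\eta\pi$. All input clusters are now distinct, since their smallest feature weights differ.

By (3), each cluster moves by at most $2H\eta$ in the metric $\sqrt T$. So each link cost changes by at most $4H\eta$. Inclusion-minimal covers are forests and have fewer than $2H$ links over all members. The cost of every $\mathcal C$ therefore changes by at most $8H^2\eta=1/(4K)$. The resulting gap is at least
$$\frac{L+\frac12-\frac1{4K}}{1+\frac1{4K}}>L,$$
because $L+1\le K$. The size of the instance and all its numerators and denominators are polynomial in $s$. □

**Theorem 3** (separated instances)

*Proof* Use (2) with $t=n$, and give each triple its own feature $f(S)$. Let $x\le\frac12$ be a power of $\frac12$ with $\sigma\le2x^2<4\sigma$. Member $i\in\{1,2\}$ consists of the triple clusters and $n+2$ fillers with feature vectors
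$$(1-x)e_{f_i}+xe_{f_{i,j}},\qquad1\le j\le n+2,$$
where all $f_i$ and $f_{i,j}$ are new features. Both members have $K$ clusters. Two fillers of the same member are at distance $2x^2/(2x^2+(1-x)^2)\ge\sigma$. All other pairs within a member are at distance 1.

In a yes-instance, take the cover solution whose two fillers have feature vectors $e_{f_1}$ and $e_{f_2}$. Link the fillers of member $i$ to output filler $i$, at cost at most $8\sigma$ each by (3). Link the other output filler arbitrarily, and cover the triple clusters at zero cost. Then
$$\mathrm{OPT}\le2+16\sigma K\le\frac{18K}{\min\{K,1/\sigma\}}.$$

In a no-instance, fillers of different members are at distance $1>4\beta$, so no cluster is close to fillers of both. Each of the $y$ clusters in Lemma 1 therefore pays more than $\beta$ in at least one member. Every solution costs at least
$$\beta\max\{y,z\}\ge\frac{\beta\zeta n}{3B+4}=\Omega(K).$$
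The quotient of the two bounds gives the theorem. □

**Theorem 4** (crisp instances)

*Proof* Greedily color the triples with $q\le3B$ colors, all of them used, so that triples of the same color are disjoint. Put
$$R=\lceil10^4B/\zeta\rceil,\qquad W=R^2,\qquad\omega=2/R,\qquad K=n+1.$$
Note that $q\omega\le\frac14$.

*The instance.* The objects are the elements of $U$, $R-3$ private objects for each triple, and $K$ dummy objects. Let $O_S$ consist of $S$ and its private objects. Then $|O_S|=R$, and distinct sets $O_S$ share at most two objects. There is one feature for each color and one private feature for each member. Let $Z_S$ be the crisp cluster on $O_S$ whose only feature is the color of $S$.

For each color, create $W$ members. Each contains the clusters $Z_S$ of that color, of which there are at most $n$. It splits the remaining objects into nonempty *padding clusters*, so as to have $K$ clusters in total. The dummy objects make this possible. The only feature of a padding cluster is the private feature of its member.

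*Yes-instances.* Take the $n$ clusters $Z_S$ of an exact cover, and one cluster containing all other objects. Match this clustering bijectively to each member, pairing identical clusters. At least $Wn$ of the $qWK$ links are free, so
$$\mathrm{OPT}\le WK\,(q-1+1/K). \tag{6}$$

*The gain of one cluster.* For an arbitrary projective cluster $C$, define
$$g(C)=\frac1W\sum_{\mathcal P\in\mathcal E}\max_{Y\in\mathcal P}J(C,Y).$$
We claim that there is a triple $S(C)$ such that
$$g(C)\le1-\tau_C/4+8q\omega^2,\qquad\text{where }\tau_C=T(C,Z_{S(C)}). \tag{7}$$

This is clear if $\Gamma_C=0$. Otherwise, let $S_k$ maximize $J(C,Z_S)$ among the triples of color $k$, and put
$$u=\frac{\Gamma_C}{\|\Gamma_C\|},\qquad z_k=\frac{\mathbf 1_{O_{S_k}}}{\sqrt R},\qquad\alpha_k=\langle u,z_k\rangle,\qquad\delta_f=\frac{\Delta_{C,f}}{\|\Delta_C\|}.$$
The cosine between $C$ and $Z_{S_k}$ is $c_k=\alpha_k\delta_k$. Renumber the colors so that $c_1=1-y$ is the largest, and set $S(C)=S_1$. Proposition 1(c) and $\delta_1\ge1-y$ give
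$$\tau_C\ge\frac{2y}{1+y},\qquad 1-\delta_1^2\le2y. \tag{8}$$

For $k\ne l$ we have $0\le\langle z_k,z_l\rangle\le\omega$, so the Gram matrix of the $z_k$ has spectral norm at most $1+q\omega$. Splitting $u$ into $\alpha_1z_1$ and a vector of norm $\sqrt{1-\alpha_1^2}$ yields
$$\Big(\sum_{k\ge2}\alpha_k^2\Big)^{1/2}\le\omega\sqrt q+(1+q\omega)\sqrt{1-\alpha_1^2}.$$
Also $\sum_{k\ge2}\delta_k^2\le1-\delta_1^2$ and $\sqrt{(1-\alpha_1^2)(1-\delta_1^2)}\le1-\alpha_1\delta_1=y$. By Cauchy–Schwarz,
$$\sum_{k\ge2}c_k\le\omega\sqrt{2qy}+\tfrac54y.$$
Moreover $J(C,Z_{S_k})\le c_k/(1+y)$, by Proposition 1(c) and $c_k\le1-y$.

A padding cluster with feature $f$ has similarity at most $\delta_f$ to $C$. By Cauchy–Schwarz over the $qW$ private features, padding clusters add to $g(C)$ at most
$$\frac{\sqrt{qW(1-\delta_1^2)}}W\le\frac{\sqrt{2qy}}R\le\frac{\omega\sqrt{2qy}}{1+y}.$$
Combining these estimates with $2\omega\sqrt{2qy}\le y/4+8q\omega^2$, we obtain
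$$g(C)\le1-\tau_C+\frac{2\omega\sqrt{2qy}+\frac54y}{1+y}\le1-\tau_C+\frac{3y}{2(1+y)}+8q\omega^2.$$
Together with (8), this proves (7).

*No-instances.* Let $\mathcal C$ be feasible. If $\tau_C<1/(12R)$, Proposition 1(b) gives $\|X_C-X_{Z_{S(C)}}\|<\frac12$. Then $\Gamma_{C,o}>\frac12$ for all $o\in S(C)$. By (1), such clusters have pairwise disjoint triples. Hence at least $K-(1-\zeta)n\ge\zeta K$ clusters have $\tau_C\ge1/(12R)$.

Every cluster of $\mathcal C$ has a link to every member, so
$$\mathrm{cost}(\mathcal C)\ge W\sum_{C\in\mathcal C}(q-g(C))\ge WK\Big(q-1+\frac\zeta{48R}-\frac{32q}{R^2}\Big)\ge WK\Big(q-1+\frac\zeta{96R}\Big).$$
For $K\ge192R/\zeta$, this exceeds (6) by a factor of at least $1+\zeta/(576BR)$. □

**Theorem 5** (two clusters and one object)

*Proof* We reduce from MAX CUT (Garey et al. 1976), using the standard expression of a cut through signed incidence vectors. Take a connected simple graph with $m\ge3$ vertices and $p$ edges. Give each edge $\{i,j\}$, $i<j$, two features. On these features let $v_i$ equal $(1,-1)$, let $v_j$ equal $(-1,1)$, and let all other $v_k$ vanish.

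For a small $\eta>0$, member $i$ has two clusters, with membership $\frac12$ and feature vectors $(\mathbf 1\pm\eta v_i)/(2p)$. Multiplying all matrices by $4p$ preserves $T$ and turns the inputs into $\mathbf 1\pm\eta v_i$. Write the scaled outputs as $\mathbf 1+\eta z_1$ and $\mathbf 1+\eta z_2$.

With two clusters on each side, every cover contains a perfect matching. So the covers are described by signs $\xi_i=\pm1$. The numerators $\|X-Y\|^2$ of the link costs sum to
$$\eta^2\sum_i\big(\|z_1-\xi_iv_i\|^2+\|z_2+\xi_iv_i\|^2\big)\ge\eta^2\Big(8p-\frac{16\,\mathrm{cut}(\xi)}m\Big),$$
because $\sum_i\|v_i\|^2=4p$ and $\|\sum_i\xi_iv_i\|^2=8\,\mathrm{cut}(\xi)$.

Equality holds at $z_1=-z_2=\frac1m\sum_i\xi_iv_i$. This vector has zero sum and entries in $[-1,1]$, so it gives a feasible output. All denominators of its link costs are at least $2p(1-\eta)^2$. In particular, $\mathrm{OPT}<5\eta^2$ for $\eta\le\frac1{10}$.

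Conversely, in a solution of cost at most $5\eta^2$, Proposition 1(b) gives $\|X-Y\|\le4\eta\|Y\|$ on each link, where $Y$ is the input end. All denominators are then at most $2p(1+\eta)^2(1+4\eta+16\eta^2)$. Therefore
$$\frac{2p}{\eta^2}\,\mathrm{OPT}=(1+O(\eta))\Big(8p-\frac{16\,\mathrm{maxcut}}m\Big),$$
with an absolute implied constant. Take $\eta=1/(cmp)$ for a sufficiently large integer constant $c$. Then any $(1+\eta)$-approximation determines the maximum cut value. □

### A.3 Proofs of Sect. 4

**Theorem 6** (guarantees of BEST-MEMBER)

*Proof* Let the members be $\mathcal P_1,\dots,\mathcal P_m$, and let $\mathcal C$ be any feasible solution. For each $i$, fix a minimum-cost cover of $\mathcal C$ and $\mathcal P_i$ that is inclusion-minimal. Let $N_i(C)$ be the set of clusters of $\mathcal P_i$ linked to $C$, and put
$$r_i(C)=|N_i(C)|-1,\qquad w_i(C)=\sum_{Y\in N_i(C)}T(C,Y),\qquad a_i(C)=\min_{Y\in N_i(C)}T(C,Y).$$
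Choose a cluster attaining $a_i(C)$ as the *representative* of $N_i(C)$. Write $W_i=\sum_Cw_i(C)$ and $R=K-1$, so that $\mathrm{cost}(\mathcal C)=\sum_iW_i$. Each cover is a forest on $2K$ vertices. Hence
$$\sum_Cr_i(C)\le R,\qquad a_i(C)\le\frac{w_i(C)}{1+r_i(C)}. \tag{9}$$

*Step 1: comparing two members.* Fix $i,j,C$, omit $C$ from the notation, and suppose $r_i\le r_j$. Match $N_i$ injectively into $N_j$. Link the remaining $t=r_j-r_i$ clusters of $N_j$ to the representative of $N_i$, and let $w'$ be their total distance to $C$.

Since $\sqrt T$ is a metric, the matched pairs cost at most $2w_i+2(w_j-w')$. By Cauchy–Schwarz, the other links cost at most
$$ta_i+w'+2\sqrt{a_itw'}\le ta_i+w'+3a_i+tw'/3.$$
The total is at most $5w_i+2w_j+r_ja_i+r_jw_j/3$. The case $r_j\le r_i$ is symmetric. Over all $C$, these links cover $\mathcal P_i$ and $\mathcal P_j$, so
$$d(\mathcal P_i,\mathcal P_j)\le5(W_i+W_j)+\sum_C\Big(r_ja_i+r_ia_j+\frac{r_iw_i+r_jw_j}3\Big). \tag{10}$$

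*Step 2: choosing a random member.* Draw $j$ uniformly from $\{1,\dots,m\}$. Independently, draw $i$ uniformly from a subset $I$ of size $\lambda m$. Put $\rho(C)=\mathbb E\,r_j(C)$ and $\rho_I(C)=\mathbb E\,r_i(C)$. Then
$$\mathbb E\sum_C(r_ja_i+r_ia_j)=\frac1m\sum_{k=1}^m\sum_C\kappa_k(C)a_k(C),\qquad\kappa_k(C)=\mathbf 1[k\in I]\frac{\rho(C)}\lambda+\rho_I(C).$$
We choose $I$ so that
$$\lambda\ge\tfrac12,\qquad\kappa_k(C)\le2R\ \text{ always},\qquad\kappa_k(C)\le R\ \text{ if }r_k(C)=0. \tag{11}$$

If $\rho(C)\le R/2$ for every $C$, let $I$ contain all indices. Then $\kappa_k(C)=2\rho(C)\le R$.

Otherwise, some $C^*$ has $\rho(C^*)=pR$ with $p>\frac12$. Let $I=\{k:r_k(C^*)\ge1\}$. By (9), $\rho_I(C^*)=pR/\lambda\le R$, so $\lambda\ge p$. Thus $\kappa_k(C^*)\le2R$ for $k\in I$, and $\kappa_k(C^*)\le R$ for $k\notin I$. For $C\ne C^*$, (9) gives $\rho(C)\le(1-p)R$ and $\rho_I(C)\le R-pR/\lambda$. Hence
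$$\kappa_k(C)\le R+\frac{(1-2p)R}\lambda\le R.$$
This establishes (11).

*Step 3: averaging.* Since $\lambda\ge\frac12$, all nonnegative numbers $x_1,\dots,x_m$ satisfy $\mathbb E(x_i+x_j)\le\frac3m\sum_kx_k$. Taking expectations in (10) and using (9),
$$\mathbb E\,\mathrm{cost}(\mathcal P_i)=m\,\mathbb E\,d(\mathcal P_i,\mathcal P_j)\le\sum_k\sum_C\Big(15+\frac{\kappa_k(C)}{1+r_k(C)}+r_k(C)\Big)w_k(C).$$
If $r_k(C)=0$, the bracket is at most $15+R$. For $1\le r\le R$, the convex function $2R/(1+r)+r$ is at most $R+2$, as its values at the endpoints show. So the bracket never exceeds $R+17=K+16$. Some member therefore costs at most $(K+16)\,\mathrm{cost}(\mathcal C)$.

*Step 4: separated instances.* By Proposition 1(a) and the variance identity in Hilbert space,
$$w_k(C)\ge\frac1{|N_k(C)|}\sum_{\{Y,Y'\}\subseteq N_k(C)}T(Y,Y')\ge\frac{\sigma\,r_k(C)}2.$$
Hence $\sum_Cr_k(C)\le2W_k/\sigma$ for every $k$.

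Let $i$ minimize $W_i$, and let $j$ be arbitrary. For each $C$, link the representatives of $N_i(C)$ and $N_j(C)$. These links cost at most $2(W_i+W_j)\le4W_j$ in total. At most $2W_j/\sigma$ clusters remain uncovered on each side. Pair them across the two sides as far as possible, and link the rest arbitrarily. This adds at most $2W_j/\sigma$ links, each of cost at most 1. Thus $d(\mathcal P_i,\mathcal P_j)\le(4+2/\sigma)W_j$, and summing over $j$ completes the proof. □

## References

Altschuler, J. M., & Boix-Adserà, E. (2022). Wasserstein barycenters are NP-hard to compute. *SIAM Journal on Mathematics of Data Science*, 4(1), 179–203.

Bonizzoni, P., Della Vedova, G., Dondi, R., & Jiang, T. (2008). On the approximation of correlation clustering and consensus clustering. *Journal of Computer and System Sciences*, 74(5), 671–696.

Chierichetti, F., Kumar, R., Pandey, S., & Vassilvitskii, S. (2010). Finding the Jaccard median. In *Proc. SODA* (pp. 293–311).

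Ding, H., & Liu, M. (2018). On geometric prototype and applications. arXiv:1804.09655.

Eiter, T., & Mannila, H. (1997). Distance measures for point sets and their computation. *Acta Informatica*, 34(2), 109–133.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 237–267.

Gionis, A., Mannila, H., & Tsaparas, P. (2007). Clustering aggregation. *ACM Transactions on Knowledge Discovery from Data*, 1(1), 4.

Gullo, F., Domeniconi, C., & Tagarelli, A. (2009). Projective clustering ensembles. In *Proc. ICDM* (pp. 794–799).

Gullo, F., Domeniconi, C., & Tagarelli, A. (2015). Metacluster-based projective clustering ensembles. *Machine Learning*, 98, 181–216. Published online in 2013.

Petrank, E. (1994). The hardness of approximation: gap location. *Computational Complexity*, 4(2), 133–157.

Tripp, A., Bacallado, S., Singh, S., & Hernández-Lobato, J. M. (2023). Tanimoto random features for scalable molecular machine learning. In *Proc. NeurIPS*. arXiv:2306.14809.
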